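# On the Size of Semidefinite Approaches to the Minimization of Quadratic and Cubic Forms on the Simplex

Claude

*Autonomous unpublished manuscript*

We study semidefinite lower bounds for the minimum of a form of degree 2 or 3 on the standard simplex, in a fixed number $n$ of variables. The usual sum of squares hierarchy starts from the substitution $x_i=u_i^2$, and its known error bounds decay polynomially with the degree. We show that the substitution $x_i=u_i^{2m}$ gives error $O(2^{-m})$ with certificates of degree $O(m^3)$. For $n\ge 64$ this is optimal among all semidefinite lower bounds, up to an absolute constant in the exponent of the size: the least size that guarantees relative error $\varepsilon$ is $(\log 1/\varepsilon)^{\Theta(n)}$ as $\varepsilon\to0$. In degree 2, this is the size needed to approximate the copositive cone from inside.

## 1 Introduction

### 1.1 Semidefinite bounds for forms on the simplex

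Let $p$ be a form of degree $d$ in $n\ge2$ variables, and let $E(x):=\sum_i x_i$. We are interested in lower bounds for

$$p_{\min}:=\min\ p(x)\quad\text{s.t.}\quad x\in\Delta:=\{x\in\mathbb R^n_+\mid E(x)=1\}.$$

Errors are measured relative to $\|p\|:=\max_\Delta|p|$. For integers $m\ge1$ and $r\ge0$, consider the condition

$$\Big(p(u_1^{2m},\dots,u_n^{2m})-t\Big(\sum_i u_i^{2m}\Big)^d\Big)\Big(\sum_i u_i^2\Big)^r\in\Sigma^2, \tag{1}$$

where $\Sigma^2$ is the cone of sums of squares. It defines the bound

$$p^{(m,r)}:=\sup\ t\quad\text{s.t. (1) holds},$$

and $p^{(m,r)}\le p^{(m,r+1)}\le p_{\min}$.

The case $m=1$ is the hierarchy of Parrilo [14], which rests on Pólya's theorem. De Klerk, Laurent and Parrilo [5] proved that it coincides with the hierarchy of Lasserre [12] on the sphere. Since the two standard approaches agree, one may ask whether some other approach does better, and which one is best. The following definition makes this precise.

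A *semidefinite bound of size $N$* is given by a cone

$$K=\{p\mid \mathcal L(p,y)\succeq0\ \text{for some } y\}$$

of forms of degree $d$, all nonnegative on $\Delta$. Here $\mathcal L$ is a linear map into the symmetric $N\times N$ matrices, and the number of auxiliary variables $y$ is arbitrary. The bound is $p_K:=\sup\{t\mid p-tE^d\in K\}$. It has *error at most $\varepsilon$* if

$$p_{\min}-p_K\le\varepsilon\|p\|\quad\text{for all forms } p \text{ of degree } d.$$

Let $N_{n,d}(\varepsilon)$ be the least size of such a bound. Because $K$ does not depend on $p$, it can replace a nonnegativity constraint in a convex program. For $d=2$ it is an inner approximation of the copositive cone. In that case error zero is impossible for $n\ge5$, by the following result, which came after Scheiderer's disproof [16] of the Helton–Nie conjecture.

**Theorem 1 (Bodirsky, Kummer and Thom [3]).** *For $n\ge5$, the cone of copositive $n\times n$ matrices is not a projection of a spectrahedron.*

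The convergence rate for $m=1$ has been studied extensively. The rate $O(1/r)$ holds already for Pólya's linear bound [4, 6]. Fang and Fawzi [8] obtained $O(1/r^2)$ on the sphere. Blomenhofer et al. [2] recently announced $O(1/r^4)$, with formally verified proofs. All these rates lead to programs whose size is a power of $1/\varepsilon$. Size logarithmic in $1/\varepsilon$ is known for a different problem, the polyhedral approximation of the second-order cone (Ben-Tal and Nemirovski [1]).

In the other direction, Lee, Raghavendra and Steurer [13] and Kothari and Lin [11] proved lower bounds on the size of semidefinite relaxations of Boolean problems. Those bounds grow with $n$ and stay bounded when $n$ is fixed and $\varepsilon\to0$. We know of no earlier polylogarithmic upper bound on $N_{n,2}(\varepsilon)$ for general $n$, and of no earlier quantitative form of Theorem 1.

Our first result is that, for quadratic and cubic forms, raising $m$ makes the error decay faster than every power of the degree.

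**Theorem 2.** *Let $n\ge2$ and $d\in\{2,3\}$. There is a constant $C=C(n)$ such that, for every form $p$ of degree $d$, every $m\ge1$ and every $r\ge Cm^3$,*

$$0\le p_{\min}-p^{(m,r)}\le C\,2^{-m}\|p\|.$$

Condition (1) involves a Gram matrix of order $\binom{n-1+r+dm}{n-1}$. So it reaches error $\varepsilon$ with size $O((\log1/\varepsilon)^{3(n-1)})$. Our main result says that a power of $\log 1/\varepsilon$, with exponent linear in $n$, is the true order of growth.

**Theorem 3.** *There are constants $c,C>0$, depending only on $n$, such that the following holds for $0<\varepsilon<1/20$.*

(i) *If $n\ge2$ and $d\in\{2,3\}$, then $N_{n,d}(\varepsilon)\le C(\log1/\varepsilon)^{n-1}$.*

(ii) *If $n\ge64$ and $d\ge2$, then*

$$N_{n,d}(\varepsilon)\ge c\left(\frac{\log1/\varepsilon}{\log\log1/\varepsilon}\right)^{\lfloor n/32\rfloor-1}.$$

Theorem 2 and Theorem 3(i) are proved in Section 2. The negative result, Theorem 3(ii), is proved in Section 3.

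### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm of a vector. The $e_i$ are standard unit vectors, and $\langle A,B\rangle:=\operatorname{tr}(AB)$. A quadratic form is identified with its symmetric matrix. The letters $C$ and $c$ denote positive constants that depend only on the number of variables and may change from line to line.

## 2 Higher Powers Give Exponentially Small Errors

We first show that a polynomial of degree at most 3 which is nonnegative on a cube has a certificate of degree at most 3 on a smaller cube. The size of the smaller cube does not depend on the polynomial. We then glue these certificates, using the terms of Pólya's multiplier as a partition of unity.

For $d=2$ the first step is a form of the S-lemma; see Sturm and Zhang [17]. Deng et al. [7] combined that lemma with adaptive coverings by ellipsoids to test copositivity.

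**Lemma 1.** *Let $Q$ be a quadratic form and $T$ a cubic form on $\mathbb R^\nu$, with $|T(z)|\le Q(z)$ for $|z|\le1/2$. Then there is a symmetric matrix $L(z)$, linear in $z$, such that*

$$T(z)=z^TL(z)z\qquad\text{and}\qquad \pm L(z)\preceq C|z|\,Q.$$

*Proof.* Choose orthonormal coordinates in which $Q=\sum q_iz_i^2$ with $q_1\ge\dots\ge q_\nu\ge0$. Write $T=\sum_{i\le j\le k}t_{ijk}z_iz_jz_k$. We claim that

$$|t_{ijk}|\le C\sqrt{q_iq_j}.$$

By adding a small multiple of $|z|^2$ to $Q$ and passing to the limit, we may assume $q_\nu>0$. Consider the box on which $|z_l|\le\frac14\sqrt{q_k/q_l}$ for $l\in\{i,j,k\}$ and the other coordinates vanish. There $|z|\le1/2$ and $|T|\le Q\le q_k$. Rescaling the box to a unit cube gives $|t_{ijk}|\,q_k/\sqrt{q_iq_j}\le Cq_k$, which is the claim.

Now take $L(z):=\frac12\sum t_{ijk}z_k(e_ie_j^T+e_je_i^T)$. ∎

**Proposition 1.** *For each $\nu\ge1$ there is $\tau\in(0,1)$ with the following property. Every polynomial $f$ of degree at most $d\in\{2,3\}$ which is nonnegative on $[-1,1]^\nu$ can be written as*

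$$f=\begin{cases}\sigma_0+\lambda\sum_i(\tau^2-h_i^2)&\text{if } d=2,\\[2pt] \sum_i\big((\tau+h_i)\sigma_i^++(\tau-h_i)\sigma_i^-\big)&\text{if } d=3,\end{cases}\tag{2}$$

*where $\lambda\ge0$ and the $\sigma$'s are sums of squares of degree at most 2. Moreover, $\lambda$ and the coefficients of the $\sigma$'s are bounded by $C\max_{[-1,1]^\nu}f$.*

*Proof.* Assume $\nu\tau\le1/2$. Let $\psi(h):=\nu\tau^2-|h|^2$, and let $\lambda\ge0$ be the infimum of $f/\psi$ on $\{\psi>0\}$. Then $g:=f-\lambda\psi$ is nonnegative on the whole cube. It has a zero $h^0$ in the ball $\{\psi\ge0\}$, since otherwise $\lambda$ could be increased. As $h^0$ is interior to the cube,

$$g(h^0+z)=Q(z)+T(z),$$

where $Q\succeq0$ is a quadratic form and $T$ is a cubic form. For $d=2$ this is (2).

Let $d=3$. The inequalities $g(h^0\pm z)\ge0$ for $|z|\le1/2$ allow us to apply Lemma 1. So

$$g(h)=(h-h^0)^TG(h)(h-h^0),\qquad G(h):=Q+L(h-h^0),$$

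and $G(h)\succeq0$ when $|h-h^0|\le1/C$. If $\tau$ is small enough, this covers the points $\pm\nu\tau e_i$. Since $G$ is affine,

$$G(h)=\frac1{2\nu\tau}\sum_i\big((\tau+h_i)G(\nu\tau e_i)+(\tau-h_i)G(-\nu\tau e_i)\big).$$

Hence $g$ has the required shape. So does $\lambda\psi$, because

$$2\tau(\tau^2-h_i^2)=(\tau+h_i)(\tau-h_i)^2+(\tau-h_i)(\tau+h_i)^2.$$

Finally, on $[-\tau/2,\tau/2]^\nu$ all terms in (2) are nonnegative and the multipliers are bounded away from zero. This gives the bound on the coefficients. ∎

We apply this with $\nu=n-1$. Let $\|p\|\le1$ and $0<\delta\le1/(2n)$, and put

$$f:=p-(p_{\min}-C_0\delta)E^d. \tag{3}$$

The form $p-p_{\min}E^d$ is nonnegative on $\mathbb R^n_+$ and has bounded coefficients. On the set where $x_k=1$ and $-\delta\le x_i\le3$ for $i\ne k$, it is therefore at least $-C\delta$, while $E\ge1/2$. So $f\ge0$ on this set for a suitable $C_0=C_0(n)$.

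Given an index $k$ and numbers $a_i\in[0,1]$ for $i\ne k$, introduce the coordinates

$$h_i:=\frac{x_i/x_k-a_i}{a_i+\delta}\qquad(i\ne k). \tag{4}$$

Then $f/x_k^d$ is a polynomial in $h$ with values in $[0,C]$ on $[-1,1]^{n-1}$. It therefore has a representation (2).

*Proof of Theorem 3(i).* Let each $a_i$ range over the numbers $\delta(1+\tau)^l-\delta$, $l\in\mathbb N$, that lie in $[0,1]$, and let $k$ range over $1,\dots,n$. The resulting $O((\log1/\delta)^{n-1})$ sets $\{|h|_\infty\le\tau\}$ cover $\Delta$, as one sees by taking $x_k$ to be a largest coordinate.

Let $K$ consist of the forms that have a representation (2) in each of these coordinate systems. Such forms are nonnegative on $\Delta$, and each representation is a semidefinite condition of bounded size. The form (3) belongs to $K$, so the error is at most $C_0\delta$. ∎

*Proof of Theorem 2.* Assume $\|p\|\le1$ and take $\delta:=2^{-m}/(2n)$ in (3). Write $v_i=u_i^2$ and $x_i=v_i^m$. Then

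$$\Big(\sum_iv_i\Big)^rf(x)=\sum_{\alpha_1+\dots+\alpha_n=r}\frac{r!}{\alpha!}v^\alpha f(x). \tag{5}$$

For each $\alpha$, choose $k$ with $\alpha_k$ maximal, and use (4) with $a_i:=(\alpha_i/\alpha_k)^m$. Homogenizing (2) expresses $f$ as a sum of at most $2n$ products $g(x_i,x_k)\sigma(x)$ with $i\ne k$. Here $\sigma\in\Sigma^2$, and $g$ is a binary form which is nonnegative when $x_k>0$ and $|h_i|\le\tau$. The coefficients of $g$ and $\sigma$ are bounded by $C\delta^{-2}$.

Fix one such product and let $s:=\alpha_i+\alpha_k\ge r/n$. We claim that, with $\eta:=C\delta^{-2}\exp(-cr/m^2)$,

$$\binom s{\alpha_i}v_i^{\alpha_i}v_k^{\alpha_k}\,g(x_i,x_k)+\eta\,(v_i+v_k)^s(x_i+x_k)^{\deg g}\ge0\qquad(v_i,v_k\ge0). \tag{6}$$

By homogeneity we may assume $v_i+v_k=1$. Let $c_1\le1/4$ satisfy $\exp(32nc_1)-1\le\tau$.

Suppose first that $|v_i-\alpha_i/s|\le c_1/m$. The number $\mu:=(a_i+\delta)^{1/m}$ is at least $\max\{\alpha_i/\alpha_k,\,1/(4n)\}$. Since $\alpha_i/s\le1/2$, we have

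$$|v_i/v_k-\alpha_i/\alpha_k|\le8c_1/m\le32nc_1\mu/m.$$

It follows that

$$|x_i/x_k-a_i|\le\mu^m\big((1+32nc_1/m)^m-1\big)\le\tau(a_i+\delta).$$

So $g\ge0$, and (6) holds.

Suppose now that $|v_i-\alpha_i/s|>c_1/m$. Hoeffding's inequality gives $\binom s{\alpha_i}v_i^{\alpha_i}v_k^{\alpha_k}\le\exp(-2sc_1^2/m^2)$, and (6) holds again.

The left side of (6) is thus a nonnegative binary form in $u_i,u_k$, hence a sum of squares. Multiply it by

$$\sigma(x)\,\frac{r!}{s!}\prod_{l\ne i,k}\frac{v_l^{\alpha_l}}{\alpha_l!},$$

and sum over all products and all $\alpha$. By (5), we obtain $(\sum v_i)^rf+\eta R\in\Sigma^2$, where $\eta R$ collects the second terms of (6). The coefficients of $R$, as a polynomial in $v$, are bounded in absolute value by those of

$$C(r+1)^n\delta^{-2}\Big(\sum_iv_i\Big)^rE(x)^d.$$

Take $r=C_2m^3$ with an integer $C_2=C_2(n)$ so large that $C(r+1)^n\delta^{-2}\eta\le\delta$ for all $m\ge1$. Then $\delta(\sum v_i)^rE^d-\eta R$ has nonnegative coefficients in $v$, so it is a sum of squares in $u$. Adding the two sums of squares gives (1) with $t=p_{\min}-(C_0+1)\delta$. Larger $r$ follow by monotonicity. ∎

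## 3 A Negative Result for All Semidefinite Bounds

We now prove the following statement, from which Theorem 3(ii) will follow.

**Theorem 4.** *Let $d\ge2$ and $j:=\lfloor n/32\rfloor\ge2$. If a semidefinite bound of size $N$ has error at most $\varepsilon>0$, then*

$$\log(1/\varepsilon)\le C\,N^{1/(j-1)}\log(2N).$$

The proof uses copositive forms built from

$$P(Z):=Z_1^2+Z_2^2+Z_3^2+Z_4^2-2Z_1Z_2-2Z_2Z_3-2Z_3Z_4+2Z_4Z_1.$$

This is the classical partial matrix on a 4-cycle with no positive semidefinite completion; compare [10]. On each of many widely separated boxes, our forms nearly vanish in a direction given by one edge of the cycle. If $N$ is small, linear dependencies among the boxes link the four edges. The one odd sign in $P$ then forces a derivative of the certificate to be nearly zero, and this cannot happen at many nearby points.

We begin with two general lemmas. The first is the factorization theorem of Gouveia, Parrilo and Thomas [9] in our setting. The idea of differentiating such a factorization comes from Scheiderer [16].

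**Lemma 2.** *Let $K$ be a semidefinite bound of size $N$. There is a locally bounded Borel map $x\mapsto B(x)\succeq0$ on $\mathbb R^n_+$, with values in the $N\times N$ matrices, such that each $p\in K$ satisfies $p(x)=\langle A,B(x)\rangle$ on $\mathbb R^n_+$ for some $A\succeq0$.*

*Proof.* If $\mathcal L(p,y)=0$, then $\pm p\in K$ and so $p=0$. Hence $p=\pi(A)$ is a linear function of $A=\mathcal L(p,y)$. Let $A_0\succeq0$ have maximal rank among the positive semidefinite matrices in the image of $\mathcal L$. Let $V$ be the space of matrices in this image whose range lies in that of $A_0$. It contains every positive semidefinite matrix of the image.

The functional $A\mapsto\pi(A)(x)$ is nonnegative on the positive semidefinite matrices in $V$. Since $A_0$ is positive definite on its range, conic duality represents this functional on $V$ by some $B(x)\succeq0$ whose range lies in that of $A_0$. We may choose $B$ semialgebraically. The identity $\langle A_0,B(x)\rangle=\pi(A_0)(x)$ shows that $B$ is locally bounded. ∎

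We have no useful bounds on the derivatives of $B$. The second lemma obtains such bounds by averaging along a well-chosen shear. It is a variant of the Fourier argument for the smoothness of typical projections; see Peres and Schlag [15].

Let $U$ be a Euclidean space, $\Omega:=\{u\in U\mid|u|\le3/4\}$ and $Y:=[0,1]^6$. Call a linear map $\Theta:\mathbb R^6\to U$ *admissible* if its columns have norm at most $1/60$. Then $|\Theta y|\le1/10$ on $Y$.

**Lemma 3.** *Let $J$ triples $(V,u_0,v)$ be given, with $|u_0|\le1/10$ and $|v|=1$. Suppose that each $V$ is a space, of dimension at most $N^2$, of bounded Borel functions on $\Omega\times Y$ that are smooth in $u$ with bounded derivatives. Then there is an admissible $\Theta$ such that, for each triple and each $w\in V$, the function*

$$F(h):=\int_Yw(u_0+\Theta y+hv,\,y)\,dy$$

*satisfies*

$$|F'(0)|\le CN\sqrt J\,S\qquad\text{and}\qquad|F''(h)-F''(0)|\le CN\sqrt J\,S\,|h|^{1/2}\quad(|h|\le1/10).$$

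*Here $S:=\sup\{|w(u_0+\Theta y+hv,y)| : |h|\le1/2,\ y\in Y\}$, and $C$ depends only on $\dim U$.*

*Proof.* Fix a triple and write $\Theta=\Theta_0+v\xi^T$, where the columns of $\Theta_0$ are orthogonal to $v$. Fix $\Theta_0$. For $w\in V$, put $g(z,y):=w(u_0+\Theta_0y+zv,y)$ if $|z|\le1/4$, and $g(z,y):=0$ otherwise. Let

$$G_\xi(h):=\int_Yg(h+\xi^Ty,y)\,dy.$$

If $\Theta$ is admissible, then $\|g\|_{L^2}\le S$, we have $G_\xi=F$ for $|h|<3/20$, and $G_\xi$ is supported in an interval of length less than 1.

The Fourier transform in $h$ is $\widehat G_\xi(\lambda)=\int_Y\hat g(\lambda,y)\exp(2\pi i\lambda\xi^Ty)\,dy$. Plancherel's theorem in $y$ gives

$$\int_{\mathbb R^6}|\widehat G_\xi(\lambda)|^2\,d\xi=|\lambda|^{-6}\int_Y|\hat g(\lambda,y)|^2\,dy.$$

Therefore $\int_{\mathbb R^6}\|G_\xi'''\|_{L^2}^2\,d\xi=(2\pi)^6\|g\|_{L^2}^2$. Sum this identity over an orthonormal basis of the space of all $g$, which does not depend on $\xi$. By the Markov and Cauchy–Schwarz inequalities, for any $\kappa>0$ we get

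$$\|G_\xi'''\|_{L^2}\le\kappa\|g\|_{L^2}\quad\text{for all } g,$$

outside a set of $\xi$ of measure at most $(2\pi)^6N^2/\kappa^2$.

By Fubini's theorem, the admissible $\Theta$ that fail for some triple have measure at most $CJN^2/\kappa^2$. So some admissible $\Theta$ works for all triples, with $\kappa=CN\sqrt J$. Both estimates follow by integrating $G_\xi'''$. ∎

We also use two standard facts, both obtained by maximizing a determinant.

* A finite family of vectors in $\mathbb R^k$ has a subfamily of at most $k$ vectors such that every member is a combination of these with coefficients in $[-1,1]$. We call it a *maximal basis*.
* (Auerbach) For a seminorm on $\mathbb R^N$ there are vectors $b_1,\dots,b_N$ of seminorm at most 1 such that every $z$ equals $\sum\lambda_lb_l$ with $|\lambda_l|\le\|z\|$, up to a vector of seminorm zero.

**Parameters.** Fix a semidefinite bound of size $N$ and error at most $\varepsilon$. Apply Lemma 2 and divide $B(x)$ by $E(x)^{d-2}$. For every nonzero quadratic form $f$ that is nonnegative on $\Delta$, the error guarantee for $fE^{d-2}$ gives $A\succeq0$ and $\gamma\le2\varepsilon\|f\|$ with

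$$\langle A,B(x)\rangle=f(x)+\gamma E(x)^2\qquad(0\ne x\in\mathbb R^n_+). \tag{7}$$

Let $\ell$ be the least positive integer with $\ell^{j-1}>(j+2)N$, and set

$$X:=\Big\{s\in\mathbb Z^j\ \Big|\ \sum_is_i=0,\ \ 1\le s_i\le\ell\text{ for } i<j\Big\},\qquad D:=N|X|^2+1.$$

Thus $(j+2)N<|X|\le CN$ and $D\le CN^3$. If $s\ne a$ are in $X$, then $s_i<a_i$ for some $i$.

Let $0<\delta\le1/(10D)$ and $\Lambda\ge2$. These two numbers will be chosen at the end, and no constant $C$ depends on them. Put

$$\mathcal T:=\{\delta,2\delta,\dots,D\delta\},\qquad M:=\Lambda^{6j\ell}.$$

We assume that

$$\varepsilon M^3\le1 \tag{8}$$

and derive a contradiction.

**The boxes.** Split the first $32j$ variables into groups of eight, indexed by $g=(q,i)$ with $1\le q\le4$ and $1\le i\le j$. The remaining variables do not occur in our forms and are zero at our points.

In a group with variables $x_1,\dots,x_8$, use the linear coordinates $w_g:=x_1+\dots+x_8$ and

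$$(\xi_g,\eta_g):=\big(56x_l-7w_g\big)_{l=1}^7\in\mathbb R\times\mathbb R^6.$$

The inequality $|(\xi_g,\eta_g)|_\infty\le w_g$ implies that the eight variables are nonnegative. Conversely, their nonnegativity implies $|(\xi_g,\eta_g)|_\infty\le49w_g$.

Let $U:=\mathbb R^{2j+2}$, with coordinates $u_1,u_2,u_{3,i},u_{4,i}$ and unit vectors $e_1,e_2,e_{3,i},e_{4,i}$. We use the convention $u_{1,i}:=u_1$ and $u_{2,i}:=u_2$ for all $i$. For $k=(s,t)\in X^2$, put

$$W_{1,i}:=\Lambda^{2s_i},\qquad W_{2,i}:=\Lambda^{2t_i},\qquad W_{3,i}:=1/W_{1,i},\qquad W_{4,i}:=1/W_{2,i}.$$

The *box* $k$ consists of the points $x^k(u,y)\in\mathbb R^n_+$, for $|u|\le1$ and $y\in Y$, given by

$$(w_g,\xi_g,\eta_g)=W_g\cdot(1,u_g,y).$$

Let $\chi$ be a smooth even probability density on $U$, supported in $|u|\le1/M$. On $\Omega\times Y$, define

$$B_k(u,y):=\int B(x^k(u+u',y))\chi(u')\,du'\succeq0.$$

This matrix is smooth in $u$, with bounded derivatives.

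**The forms.** Let $(a,b)\in X^2$, let $\theta\in\mathcal T$, and let $\Theta$ be admissible, with rows $\Theta_g$. Put

$$\rho_{1,i}:=\Lambda^{1-2a_i},\qquad\rho_{2,i}:=\Lambda^{1-2b_i},\qquad\rho_{3,i}:=1/\rho_{1,i},\qquad\rho_{4,i}:=1/\rho_{2,i}.$$

Let $\theta_g:=\theta$ if $q=1$, and $\theta_g:=0$ otherwise. Define the linear forms

$$\omega_g:=\rho_gw_g,\qquad\zeta_g:=\rho_g(\xi_g-\theta_gw_g-\Theta_g\eta_g).$$

On $\mathbb R^n_+$ we have $|\zeta_g|\le60\,\omega_g$. Set

$$\Gamma(\zeta):=P\Big(\zeta_{1,1},\ \zeta_{2,1},\ \sum_i\zeta_{3,i},\ \sum_i\zeta_{4,i}\Big)+4M\sum_{q=1}^2\sum_i(\zeta_{q,1}-\zeta_{q,i})^2,$$

$$f:=\Gamma(\zeta)+4\cdot60^2\sum_{q=1}^2\sum_i\big(\omega_{q,i}\,\omega_{q+2,i}+\omega_{q+2,i}^2/M\big).$$

For a box $k$, write $R_g:=\rho_gW_g$. For $h\in U$, write $\Gamma_k(h):=\Gamma((R_gh_g)_g)$.

**Lemma 4.** *The form $f$ is nonnegative on $\mathbb R^n_+$. There are a matrix $A\succeq0$ and numbers $\kappa_k\le C$ such that, for every box $k$ and all $(u,y)\in\Omega\times Y$,*

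$$\langle A,B_k(u,y)\rangle=\Gamma_k(u-\theta e_1-\Theta y)+\kappa_k. \tag{9}$$

*Proof.* Given an edge $\{q,q'\}$ of the 4-cycle, we can choose signs so that $(\pm Z_1\pm Z_2\pm Z_3\pm Z_4)^2$ has the same coefficients as $P$ on the other three edges. Hence

$$P(Z)\ge-2|Z_1Z_3|-2|Z_2Z_4|-4|Z_qZ_{q'}|.$$

Take the edge that joins the smaller of $|Z_1|,|Z_3|$ to the smaller of $|Z_2|,|Z_4|$. For this edge $2|Z_qZ_{q'}|\le|Z_1Z_3|+|Z_2Z_4|$, and so

$$P(Z)\ge-4\big(|Z_1Z_3|+|Z_2Z_4|\big).$$

For $q=1,2$ we also have

$$|\zeta_{q,1}\zeta_{q+2,i}|\le|\zeta_{q,i}\zeta_{q+2,i}|+M(\zeta_{q,1}-\zeta_{q,i})^2+\zeta_{q+2,i}^2/M.$$

Together with $|\zeta_g|\le60\,\omega_g$, these inequalities give $f\ge0$ on $\mathbb R^n_+$.

Take $A$ from (7). The numbers $W_g^2$, $\rho_g^2$ and $R_g^2$ are all at most $M$. So $\|f\|\le CM^2$, and $E^2$ is a constant at most $CM$ on each box. By (8), $\gamma E^2\le C$ there.

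At $x^k(u,y)$ we have $\omega_g=R_g$ and $\zeta_g=R_gh_g$, where $h=u-\theta e_1-\Theta y$. Since $R_{q,i}R_{q+2,i}=1$, the difference $f-\Gamma(\zeta)$ is a constant at most $C$ on the box. Averaging against the even density $\chi$ adds the constant $\int\Gamma_k\chi$, which is at most $C$ because $|\Gamma_k(h)|\le CM^2|h|^2$. ∎

**The null directions.** For $a,s\in X$, define

$$\varphi_{a,s}:=\begin{cases}\Lambda^{-1}e_1&\text{if } s=a,\\ \Lambda^{1+2(s_i-a_i)}e_{3,i}&\text{if } s\ne a,\end{cases}$$

where $i$ is the first index with $s_i<a_i$. Define $\psi_{b,t}$ in the same way, using $e_2$ and $e_{4,i}$. All these vectors have norm at most $1/\Lambda$.

Consider the form with parameters $(a,b)$ on the box $(s,t)$, at $h=\mu\varphi_{a,s}+\mu'\psi_{b,t}$. The terms of $\Gamma$ with the factor $M$ vanish. The arguments of $P$ are $(Z_1,Z_3)=(\mu,0)$ if $s=a$, and $(0,\mu)$ otherwise. Likewise $(Z_2,Z_4)=(\mu',0)$ if $t=b$, and $(0,\mu')$ otherwise. Therefore $\Gamma_{s,t}$ vanishes on the line spanned by

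$$v_{a,b}^{s,t}:=\begin{cases}\varphi_{a,s}-\psi_{b,t}&\text{if } s=a\text{ and } t\ne b,\\ \varphi_{a,s}+\psi_{b,t}&\text{otherwise.}\end{cases} \tag{10}$$

These directions do not depend on $\Theta$. We now fix $\Theta$ by Lemma 3. In the triples, $V$ is the span of the entries of some $B_k$, the point $u_0$ is $\theta e_1$ with $\theta\in\mathcal T$, and $v$ is either $e_1$ or a normalized $v^k_{a,b}$. There are at most $CN^7$ triples, so the factor $CN\sqrt J$ is at most $CN^5$. Put

$$H_k(u):=\int_YB_k(u+\Theta y,y)\,dy,\qquad G_k(\theta):=H_k(\theta e_1),\qquad\|z\|_k^2:=\sup_{\Omega\times Y}z^TB_kz.$$

**Proposition 2.** *For every $\theta\in\mathcal T$ there are a box $k$ and a vector $z\in\mathbb R^N$ such that $\|z\|_k\le C$, $\ z^TG_k''(\theta)z\ge2/N$, and*

$$|\tilde z^TG_k(\theta)z|+|\tilde z^TG_k'(\theta)z|\le CN^8\Lambda^{-1}\|\tilde z\|_k\qquad\text{for all }\tilde z\in\mathbb R^N. \tag{11}$$

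*Proof.* For each box $k$, let $O_k$ be the matrix whose rows are Auerbach vectors for the seminorm $\|\cdot\|_k$. Define

$$\beta_k(v):=O_k\,\partial_vH_k(\theta e_1).$$

This $N\times N$ matrix is linear in $v\in U$. We first choose $b$ and then $a$.

*Choice of $b$.* For each $s\in X$, take a maximal basis among all rows of the matrices

$$\big[\beta_{s,t}(e_1)\ \ \beta_{s,t}(e_{3,1})\ \cdots\ \beta_{s,t}(e_{3,j})\big],\qquad t\in X.$$

It uses at most $(j+1)N$ values of $t$. By averaging, some $b\in X$ is used for at most $(j+1)N$ values of $s$. Let $X'$ be the set of the other values of $s$, so that $|X'|>N$. For $s\in X'$ there are $N\times N$ matrices $T_{s,t}$ with

$$\beta_{s,b}(\varphi)=\sum_{t\ne b}T_{s,t}\,\beta_{s,t}(\varphi)\qquad\text{for all }\varphi\in\operatorname{span}(e_1,e_{3,1},\dots,e_{3,j}). \tag{12}$$

Each row of the block matrix $[T_{s,t}]_{t\ne b}$ has absolute sum at most $(j+1)N$.

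*Choice of $a$.* For $s\in X'$, define

$$\Phi_s:=\sum_{t\ne b}T_{s,t}\,\beta_{s,t}(\psi_{b,t})-\beta_{s,b}(\psi_{b,b}).$$

A maximal basis among the rows of all $\Phi_s$ has at most $N$ members. So some $a\in X'$ contributes no row to it, and

$$|\Phi_a\alpha|_\infty\le N\max_{s\in X'\setminus\{a\}}|\Phi_s\alpha|_\infty\qquad\text{for all }\alpha\in\mathbb R^N. \tag{13}$$

*Going round the cycle.* Let $A$ be the matrix of Lemma 4 for $(a,b,\theta,\Theta)$. Let $\alpha$ be any vector with $\alpha\alpha^T\preceq A$. Fix a box $k$ and let $v=v^k_{a,b}$. By (9), $\alpha^TB_k\alpha\le C$ at all points $(\theta e_1+\Theta y+hv/|v|,\,y)$ with $|h|\le1/2$. Since $B_k\succeq0$, the Cauchy–Schwarz inequality gives $|O_kB_k\alpha|_\infty\le C$ at these points. Lemma 3 and $|v|\le2/\Lambda$ now give

$$|\beta_k(v^k_{a,b})\alpha|_\infty\le CN^5/\Lambda\qquad\text{for every box } k. \tag{14}$$

Write $\approx$ for equality up to $CN^6/\Lambda$ in the maximum norm. We use (10) and (14) to replace each $\psi$ in $\Phi_s\alpha$ by $\pm\varphi$, and then apply (12). For $s\in X'\setminus\{a\}$ this gives

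$$\Phi_s\alpha\approx-\sum_{t\ne b}T_{s,t}\,\beta_{s,t}(\varphi_{a,s})\alpha+\beta_{s,b}(\varphi_{a,s})\alpha=0.$$

For $s=a$, the exceptional sign in (10) gives instead

$$\Phi_a\alpha\approx\sum_{t\ne b}T_{a,t}\,\beta_{a,t}(\varphi_{a,a})\alpha+\beta_{a,b}(\varphi_{a,a})\alpha=\frac2\Lambda\,\beta_{a,b}(e_1)\alpha.$$

From now on let $k=(a,b)$. By (13), we conclude that

$$|O_kG_k'(\theta)\alpha|_\infty\le CN^7. \tag{15}$$

*Choice of $z$.* On this box $R_{1,i}=R_{2,i}=\Lambda$ and $R_{3,i}=R_{4,i}=1/\Lambda$, so the terms of $\Gamma_k$ with the factor $M$ vanish identically. By (9), $\|\alpha\|_k\le C\Lambda$ and

$$\langle A,G_k(\theta')\rangle=\Lambda^2(\theta'-\theta)^2+\kappa_k.$$

Write $A$ as a sum of $N$ matrices $\alpha\alpha^T$. One of them satisfies $\alpha^TG_k''(\theta)\alpha\ge2\Lambda^2/N$, and we take $z:=\alpha/\Lambda$.

Since $z^TG_k(\theta)z\le C/\Lambda^2$, the Cauchy–Schwarz inequality bounds the first term of (11). To bound the second, expand $\tilde z$ in the Auerbach vectors and use (15). Vectors of seminorm zero contribute nothing, because $B_k$ annihilates them. ∎

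*Proof of Theorem 4.* Since $D>N|X|^2$, there are distinct $\theta_0,\dots,\theta_N\in\mathcal T$ for which Proposition 2 gives the same box $k$. Let $z_0,\dots,z_N$ be the corresponding vectors, and put $F_{\mu\nu}(\theta):=z_\mu^TG_k(\theta)z_\nu$. Lemma 3, in the direction $e_1$, gives

$$|F_{\mu\nu}''(\theta)-F_{\mu\nu}''(\theta_0)|\le CN^5\sqrt{D\delta}\qquad(\delta\le\theta\le D\delta). \tag{16}$$

Let $\mu\ne\nu$. By (11), the numbers $F_{\mu\nu}(\theta_\mu)$, $F_{\mu\nu}(\theta_\nu)$ and $F_{\mu\nu}'(\theta_\nu)$ are at most $CN^8/\Lambda$ in absolute value. By Taylor's theorem, some $\theta^*$ between $\theta_\mu$ and $\theta_\nu$ satisfies

$$|F_{\mu\nu}''(\theta^*)|\le CN^8/(\Lambda\delta^2). \tag{17}$$

Choose $\delta:=c'N^{-17}$ with $c'=c'(n)$ small, and then $\Lambda:=C'N^{44}$ with $C'=C'(n)$ large, so that the right sides of (16) and (17) are at most $1/(4N^2)$.

The matrix $(z_\mu^TG_k''(\theta_0)z_\nu)_{\mu,\nu=0}^N$ then has diagonal entries at least $1/N$. Its other entries are at most $1/(2N^2)$ in absolute value. So it is strictly diagonally dominant and has rank $N+1$. This is impossible, since $G_k''(\theta_0)$ has order $N$.

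Hence (8) is false, and

$$\log(1/\varepsilon)<18j\ell\log\Lambda\le CN^{1/(j-1)}\log(2N).\qquad∎$$

*Proof of Theorem 3(ii).* If $N\ge(\log1/\varepsilon)^{j-1}$, the bound is immediate. Otherwise $\log(2N)\le C\log\log1/\varepsilon$, and the bound follows from Theorem 4. ∎

## 4 Conclusion

Fix $n\ge64$ and $d\in\{2,3\}$. By Theorems 2 and 3, if a semidefinite bound of size $N$ has sufficiently small error $\varepsilon$, then some level of (1) has error at most $\varepsilon$ and size $N^{O(1)}$, with an absolute constant in the exponent. In this sense the hierarchy (1) is equivalent to the best semidefinite approach. The constants depend on $n$, so nothing is claimed about running times for growing $n$.

The equivalence of [5] also applies to the new hierarchy. By Proposition 2 of that paper, (1) holds if and only if its first factor is congruent, modulo $1-\sum u_i^2$, to a sum of squares of degree at most $2(r+dm)$. So Theorem 2 can also be read as a result on Putinar certificates on the sphere.

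Our upper bounds need $d\le3$, and Proposition 1 has no analogue for quartics in four or more variables. Indeed, suppose that a form is a combination of sums of squares with multipliers that are positive at the origin. Comparing terms of lowest degree, as in the negative result of [5], shows that the form is itself a sum of squares.

Two questions remain open. For $d\in\{2,3\}$ and $n\ge64$, the optimal exponent of $\log1/\varepsilon$ lies between $\lfloor n/32\rfloor-1$ and $n-1$, and we do not know its value. For $5\le n<64$ we have proved only the upper bound, and we do not know whether $N_{n,2}(\varepsilon)$ grows at least like a power of $\log1/\varepsilon$.
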